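# Dynamic Decisions with Finite Memories: Optimal Ladders for a Symmetric Binary Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker with $M$ memory states chooses repeatedly between a safe arm and a risky arm that has two possible types and symmetric binary payoffs. Li and Majumdar (2005) solved a problem equivalent to $M=2$. For every $M$, discount factor and prior, we show that some optimal automaton is a ladder, moving at most one step at a time. We find in closed form the two priors between which it pays to respond to information. Between them, there is an optimal ladder that randomizes only after failures, and only at its top step and in a block of bottom steps. If $M$ is large enough given the other parameters, then on an interval of priors some optimal strategy is both responsive and time consistent.

## I. Introduction

What one generation hands to the next is a summary of experience, and only a few different summaries can be told apart. The summary need not be a report of the latest event. It can be a degree of confidence, which each generation revises and passes on. This paper asks how a given number of summaries is best used when information comes only from costly experiments.

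We use the bandit of Li and Majumdar (2005). One arm is safe. The other is good or bad, and its successes and failures are equally informative. Their decision maker remembers the last outcome, and his strategies are equivalent to automata with two memory states. We allow any number $M$ of memory states and optimize over all transition rules.

Our main result is that a ladder is optimal at every discount factor. Its bottom step plays the safe arm forever, and its other steps experiment. Whenever it pays to respond to information, the ladder can be chosen so that every success below the top moves it up one step. Every failure moves it down one step, except that failures may be ignored at random at the top and in a block of steps at the bottom. We obtain explicit formulas for the priors at which responding begins and ceases to pay. The starting step and the remaining probabilities maximize an explicit rational function, but we do not have a closed form for them in general.

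The characterization bears on the questions with which Li and Majumdar close their paper. In their model an optimal strategy that responds to information is never time consistent. We show that this can fail with three memory states, and that it fails at every discount factor once memory is large enough. They also give an example of profitable memory manipulation. We find the form of the best manipulation when all recording rules are allowed.

Ladders with sticky ends go back to Hellman and Cover (1970), who prove that they approach the best undiscounted error rate in hypothesis testing. Cover and Hellman (1970) treat an undiscounted bandit, and Flower and Hellman (1972) find randomization in interior states when the sample is finite. Wilson (2014) studies a single decision made at a random date. She characterizes optimal memory by belief cutoffs, gives conditions under which another memory state is valuable, and obtains stepwise transitions with sticky ends when termination is unlikely. Our first order conditions are hers and those of Piccione and Rubinstein (1997). Chatterjee and Hu (2023) study automata in Wald's problem. For discounted bandits, Börgers and Morales (2004) solve an example with very few memory states, and Kocer (2010) obtains qualitative properties of optimal memory, including perpetual experimentation by patient agents. Geiger, Eloy and Wyart (2021) evaluate a ladder for a different bandit, with two risky arms, and conjecture that it is optimal. We also borrow the representation of strategies by lines from Smallwood and Sondik (1973), and the improvement of an automaton of fixed size from Poupart and Boutilier (2003). What we add is a global argument that spreads out the belief cutoffs of any automaton without using more states. It needs no limit in patience or in memory size.

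Section 1 sets out the model and section 2 gives the main result. Sections 3 and 4 take up time consistency and memory manipulation, and section 5 lists what remains open. Proofs are in the appendix.

## 1. A Two Armed Bandit Problem with Finite Memories

In each period $t=1,2,\ldots$ the decision maker plays one arm. The safe arm pays $0$, an outcome denoted $c$. The risky arm pays $+1$ or $-1$, independently across periods given its type. The probability $p$ of $+1$ is $q\in(\frac12,1)$ for type $h$ and $1-q$ for type $l$. The prior probability of $h$ is $\eta\in(0,1)$, and $x=\eta/(1-\eta)$ denotes the prior odds. The period $t$ payoff has weight $\delta^t$, with $\delta\in(0,1)$. Write

$$\varepsilon=\frac{1-\delta}{\delta},\qquad \rho=\frac{q}{1-q},\qquad \lambda=\frac{\varepsilon+q}{\varepsilon+1-q},$$

so that $1<\lambda<\rho$.

An *automaton* has $M\ge2$ memory states, each assigned to one arm. It specifies a lottery over the initial memory state, and a lottery over the next memory state for each current memory state and outcome. Let $V_M$ be the largest expected payoff of such an automaton. The maximum exists by compactness.

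Li and Majumdar's decision maker chooses a probability of experimenting at the start and after each of $+$, $-$ and $c$. These four numbers are exactly the lotteries of an automaton with one risky state and one safe state. Their optimal value is therefore $V_2$.

A *ladder* has memory states $0,1,\ldots,n$ and a starting state $k$. State $0$ is safe and absorbing, and the others are risky. From $j\ge1$, a success leads to $j+1$ with probability $u_j$, where $u_n=0$. A failure leads to $j-1$ with probability $d_j$. Otherwise the memory state is unchanged.

## 2. Optimal Learning Strategies

The characterization uses two thresholds. Let $z=z_{M-1}$, where

$$z_1=0,\qquad z_{j+1}=\frac{q(1-q)}{1+\varepsilon-z_j}.$$

Define

$$\underline x_M=\begin{cases}\dfrac{1-q-z+\varepsilon}{q-z+\varepsilon}&\text{if } z\le\varepsilon,\\[3mm] \rho\left(\dfrac{1-q-z+\sqrt{\varepsilon z}}{q-z+\sqrt{\varepsilon z}}\right)^2&\text{if } z>\varepsilon,\end{cases}\qquad\qquad \overline x_M=\rho\,(\rho\lambda)^{M-2}.$$

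The appendix shows that $1-\delta\le\underline x_M<1$.

PROPOSITION 2.1. *Fix any $M\ge2$, $q\in(\frac12,1)$ and $\delta\in(0,1)$.*

*(i) If $x\le\underline x_M$, it is optimal never to experiment.*

*(ii) If $\underline x_M<x<\overline x_M$, neither never experimenting nor always experimenting is optimal. There is an optimal automaton that is a ladder with $n=M-1$ and $k\ge1$, such that:*

- *(a) $u_j=1$ for $1\le j<n$, and $d_j>0$ for $1\le j\le n$;*
- *(b) for some $m\in\{0,\ldots,k\}$, $d_j<1$ for $1\le j\le m$, and $d_j=1$ for $m<j<n$.*

*(iii) If $x\ge\overline x_M$, it is optimal always to experiment.*

Thus nothing is gained from jumps, from a second safe state, or from ignoring good news below the top. Bad news may be ignored in two places. The top state pools all very favorable histories, so one failure there can be too little reason to move. In the bottom block, randomization postpones quitting when there are too few steps below the start to count the failures that would justify it. This block cannot be dropped from the statement: Appendix A.2 shows that every $d_j$ tends to zero as $x$ rises to $\overline x_M$.

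In case (ii) the value is

$$V_M=\frac{\delta(2q-1)}{1-\delta}\,\max\left\{\eta(1-\phi_k^h)-(1-\eta)(1-\phi_k^l)\right\},$$

where the maximum is over $k$ and the probabilities left free by (b). For each type, $\phi_k$ is computed from $r_{n+1}=0$ and

$$r_j=\frac{1}{d_j(1-p)}\left(\varepsilon+\frac{p\,r_{j+1}}{1+r_{j+1}}\right),\qquad \phi_k=\prod_{j=1}^k\frac1{1+r_j}.\tag{1}$$

If the optimal ladder randomizes at the top and nowhere else, then $d_n$ solves

$$x=\rho^k\left(\frac{\varepsilon+d_n(1-q-z)}{\varepsilon+d_n(q-z)}\right)^2.\tag{2}$$

For $M=2$ the thresholds are $1/\lambda$ and $\rho$, which correspond to Li and Majumdar's priors $(1-\delta q)/(2-\delta)$ and $q$. Equation (2) is then their condition for random experimentation. Further memory can widen the learning region considerably. With $q=\frac34$ and $\delta=\frac12$, a third state changes it from $\frac57<x<3$ to $\frac{37}{53}<x<\frac{63}5$.

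The idea behind the ladder is as follows. Each memory state has a value that is affine in the odds, and the upper envelope of these lines has kinks. One observation multiplies or divides the odds by $\rho$. Where kinks are closer together than a factor $\rho$, we replace the envelope by its chords over a geometric grid with ratio $\rho$. This raises the envelope without adding kinks. Because Bayesian updating preserves the grid, the higher envelope is still attainable. Once the kinks are a factor $\rho$ apart, no observation calls for a move of two steps.

## 3. Time Inconsistency

We apply Li and Majumdar's test. A *decision point* is either the start, or a pair consisting of a memory state and the outcome just observed in it. For $M=2$ these are their four memories. The belief at a pair is computed by Bayes' rule, giving period $t$ the weight $\tau(1-\tau)^t$ and letting $\tau\to0$.

An automaton is *time consistent* if the following holds at each decision point that it reaches. Every arm that it may play next is the first arm of some optimal $M$-state automaton, when the belief at that point is taken as the prior. As in their paper, the test concerns the choice of arm.

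Take a ladder from Proposition 2.1(ii) with $d_1<1$, and let

$$0<v\le\min\{1,\ \varepsilon(1-d_1)/d_1\}.$$

Its *periodic version* returns from state $0$ to state $1$ with probability $v$, and replaces $d_1$ by $d_1(1+v/\varepsilon)$. Define

$$y(v)=x\,\frac{1+wQ^l}{1+wQ^h},\qquad w=\frac{\varepsilon v}{d_1(\varepsilon+v)},\qquad Q=\frac1{1-p}\sum_{j=1}^n\prod_{i=2}^j\frac{p}{d_i(1-p)}.$$

PROPOSITION 3.1. *Let $\underline x_M<x<\overline x_M$, and take the optimal ladder constructed for Proposition 2.1(ii).*

*(i) The ladder is time inconsistent.*

*(ii) Each of its periodic versions is optimal, and is time consistent if and only if $y(v)=\underline x_M$.*

*(iii) If $(\lambda/\rho)^{M-2}<\underline x_M$, then for all $x$ close enough to $\overline x_M$ a time consistent periodic version exists.*

The condition in (iii) fails for $M=2$, in agreement with Li and Majumdar. For any $q$ and $\delta$ it holds for all large $M$, because $\lambda<\rho$ and $\underline x_M\ge1-\delta$. In the numerical example it holds for $M=3$, since $\frac7{15}<\frac{37}{53}$.

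A decision maker who quits forever eventually quits under both types. Finding that he has quit therefore tells him nothing, and he wants to start again. If he returns to the risky arm from time to time, being idle is bad news, because he is idle more often under type $l$. With enough memory the news can be bad enough to remove the temptation, at no cost ex ante.

## 4. Memory Manipulation

A *recording rule* is an automaton in which each memory state may also randomize between the arms. The next memory state is drawn from an arbitrary lottery that depends on the current memory state and the outcome. Li and Majumdar's manipulation, which sometimes retains the null history, is a particular recording rule with four states. Let $W_M$ be the largest payoff from a recording rule with $M$ states.

PROPOSITION 4.1. *(i) If $M\ge3$ and $\underline x_M<x<\overline x_M$, then $V_{M-1}<V_M$.*

*(ii) For all $M\ge2$ and all priors, $V_M\le W_M\le V_{M+1}$.*

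*(iii) $W_M$ is attained by a ladder with at most $M$ states, modified only in state $0$. That state experiments with some probability $\beta\in[0,1]$, moves to state $1$ after a success, and otherwise stays put.*

The interval $(\underline x_3,\overline x_3)$ contains $[\underline x_2,\overline x_2]$. Three freely used memory states therefore beat truthful recall of the last outcome wherever the latter responds to information, and at some priors where it does not. Li and Majumdar's example establishes a gain in their random experimentation region. Parts (ii) and (iii) say that a random choice of arm is needed at most in the least confident state, and is worth no more than one extra memory state.

## 5. Open Questions

We have found an optimal automaton, but have not classified all of them. We also lack a formula for the starting state and for the probabilities in the bottom block. The chord argument uses the fact that a success and a failure cancel, so asymmetric or richer payoff distributions need another idea. Finally, Proposition 3.1 gives a sufficient condition for time consistent learning. The exact set of parameters at which some responsive optimal automaton is time consistent is not known.

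## Appendix

### A.1. Proof of Proposition 2.1

PROOF. Quantities indexed by type are treated as pairs, such as $p=(q,1-q)$. Operations on pairs are componentwise.

**Step 1. Reduction to ladders.** For a memory state $i$ of any automaton, let

$$\phi_i^\theta=(1-\delta)\sum_{t\ge1}\delta^{t-1}\Pr[\text{safe arm in period }t\mid\text{type }\theta,\text{ start in }i],\qquad L_i(y)=\phi_i^l-y\phi_i^h.$$

At prior odds $y$, the payoff from starting in $i$ is a positive multiple of $y-1+L_i(y)$. Never experimenting has the line $1-y$, and always experimenting has the line $0$. For functions on $[0,\infty)$, define

$$T(G,G')(y)=\delta\left[(1-q)G(\rho y)+qG'(y/\rho)\right],\qquad SG(y)=(1-\delta)(1-y)+\delta G(y),$$

and write $TG=T(G,G)$. Then $L_i=T(L^+,L^-)$ in a risky state and $L_i=SL^c$ in a safe state, where $L^o$ is the expected line of the successor of $i$ after outcome $o$.

We use two elementary facts.

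*Comparison.* These equations define a monotone contraction on lists of affine functions. Affine functions that satisfy them with $\le$ on $[0,\infty)$ therefore lie below the $L_i$. Those that satisfy them exactly equal the $L_i$.

*Separation.* If the maximum of finitely many affine functions is at least an affine function $K$ on a closed interval, possibly unbounded, then so is some convex combination of them. To see this, take a suitable supporting line at a minimizer of the difference.

Call $H=\max\{1-y,\max_iL_i\}$ the *envelope* of the automaton. Where $H(y)>1-y$ we have $SH(y)<H(y)$. The maximum is then attained by a risky state, so $H(y)\le TH(y)$. For a risky state, $L_i(y)-(1-y)$ is increasing and is negative at $0$.

Hence, if there is a risky state, $H$ is *admissible*: it is convex and piecewise affine, equals $1-y$ up to its first kink $b_1>0$, and satisfies $H\le TH$ on $[b_1,\infty)$. It has at most $M-1$ kinks, since either some state is safe or all the lines are $0$.

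LEMMA A.1. *Let $H$ be convex and piecewise affine, with $\nu$ kinks of which the first is $b_1>0$. Suppose $H\le TH$ on $[b_1,\infty)$. Then there is a convex piecewise affine $\hat H\ge H$ that equals $H$ on $[0,b_1]$ and satisfies $\hat H\le T\hat H$ on $[b_1,\infty)$. It has at most $\nu$ kinks, the first at $b_1$, and successive kinks have ratio at least $\rho$.*

*Proof.* Put $y_0=b_1$ and $C_i=[\rho^{i-1}y_0,\rho^iy_0]$. Then $H$ is affine on $C_0$. Let $s\ge0$ be the least integer such that $H$ has no kink in the interior of $C_{s+1}$. Replace $H$ by its chord on each of $C_1,\ldots,C_s$, and call the result $\hat H$.

This function is convex and at least $H$. It agrees with $H$ at every point $\rho^iy_0$, and it is affine on each of $C_0,\ldots,C_{s+1}$. So for $1\le i\le s$, both $\hat H$ and $T\hat H$ are affine on $C_i$, and at its endpoints they equal $H$ and $TH$. Therefore $\hat H\le T\hat H$ on $C_i$. Elsewhere on $[b_1,\infty)$ we have $\hat H=H\le TH\le T\hat H$.

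The $s+1$ kinks $y_0,\ldots,\rho^sy_0$ replace $y_0$ and at least $s$ others. The next kink, if any, is at least $\rho^{s+1}y_0$. Take it as the new $y_0$. The function is affine on the new $C_0$, so the operation can be repeated until no kinks remain. ∎

LEMMA A.2. *Let $H_0$ be admissible with at most $M-1$ kinks. There is a ladder with at most $M$ states whose lines $L_0,L_1,\ldots$ are the successive pieces of a convex function $H\ge H_0$, with kinks satisfying $b_{j+1}\ge\rho b_j$.*

*Proof.* First take any admissible $H$ with at most $M-1$ kinks. Let $\hat H$ from Lemma A.1 have pieces $K_0,\ldots,K_\nu$ and kinks $b_1,\ldots,b_\nu$. Put $K_{\nu+1}=K_\nu$ and $b_{\nu+1}=\infty$.

By the spacing of the kinks, on $[b_j,b_{j+1}]$ the function $T\hat H$ is the maximum of $T(K,K')$ over $K\in\{K_j,K_{j+1}\}$ and $K'\in\{K_{j-1},K_j\}$. Separation gives $u_j,d_j\in[0,1]$ such that

$$K_j^*=T\big(u_jK_{j+1}+(1-u_j)K_j,\ d_jK_{j-1}+(1-d_j)K_j\big)\ \ge\ K_j\quad\text{on }[b_j,b_{j+1}].$$

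Thus $H^*=\max\{1-y,K_1^*,\ldots,K_\nu^*\}\ge\hat H$, and $K_j^*\le T\hat H\le TH^*$ on all of $[0,\infty)$. Separation on $[0,\infty)$ now supplies transition lotteries for $\nu$ risky states, to which we add an absorbing safe state. By comparison, the resulting automaton has envelope at least $H^*$. We pad it to $M$ states with unused absorbing safe states.

Applying this to $H_0$ shows that the set of $M$-state automata with envelope at least $H_0$ is nonempty. It is also compact. Choose a member whose envelope $H$ maximizes $\int_0^\infty e^{-y}H(y)\,dy$, and apply the construction to $H$. Maximality forces $H=\hat H=H^*$, and hence $K_j^*=K_j$ for all $j\ge1$. By comparison, the $K_j$ are the lines of the ladder with probabilities $u_j,d_j$. ∎

**Step 2. First order conditions.** Call $x$ *responsive* if $V_M$ exceeds the payoffs of both constant strategies. Steps 2–5 fix a responsive $x$.

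Apply Lemma A.2 to the envelope of an optimal automaton, and start the ladder in a state $k$ with $x\in[b_k,b_{k+1}]$. This is optimal. Since $L_k(x)>\max\{1-x,0\}$, we have $k\ge1$ and state $0$ is reachable. Delete the unreachable states, leaving $0,\ldots,n$, and put $b_{n+1}=\infty$.

Let $\Delta_j=\phi_{j-1}-\phi_j$ and $\Delta_{n+1}=0$. For $1\le j\le n$ the pair $\Delta_j$ is positive, with $b_j=\Delta_j^l/\Delta_j^h$. The value equations are

$$d_j(1-p)\Delta_j=\varepsilon\phi_j+u_jp\Delta_{j+1}.\tag{3}$$

Define the discounted masses and their odds by

$$X_j^\theta=\Pr[\theta]\sum_{t\ge1}\delta^{t-1}\Pr[\text{state }j\text{ in period }t\mid\theta],\qquad a_j=X_j^h/X_j^l.$$

Consider shifting probability from successor $i$ to successor $i'$ after outcome $\pm$ in state $j$. Differentiating the value equations shows that the payoff changes at a rate equal to a positive multiple of $(L_{i'}-L_i)(\rho^{\pm1}a_j)$. So every successor that is used has the highest line at those odds.

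In particular, every inflow into $j$, including the start, has odds in $[b_j,b_{j+1}]$. Hence $b_j\le a_j\le b_{j+1}$. We also have

$$\begin{aligned}&d_j>0\Rightarrow a_j\le\rho b_j,&&d_j<1\Rightarrow a_j\ge\rho b_j,\\&u_j>0\Rightarrow\rho a_j\ge b_{j+1},\qquad&&u_j<1\Rightarrow\rho a_j\le b_{j+1}.\end{aligned}\tag{4}$$

*Every $d_j$ is positive.* If $d_j=0$, then $\phi_i=0$ for all $i\ge j$. Since the lines are distinct and $\phi_k\ne0$, this requires $j=n>k$. State $n$ is then absorbing, so $a_n=\rho a_{n-1}$, and (4) gives $b_n\le\rho b_{n-1}$. But (3), with $\phi_{n-1}=\Delta_n$, gives the contradiction

$$\rho b_{n-1}=b_n\,\frac{\varepsilon+u_{n-1}(1-q)}{\varepsilon+u_{n-1}q}<b_n.$$

We may therefore define $f_j=\phi_j^l/\phi_j^h$, with $f_0=1$. We claim that $u_j>0$ for $1\le j<n$, and that

$$f_n=\rho b_n,\qquad b_j<f_{j-1}<f_j\quad(1\le j\le n),\qquad b_{j+1}/\rho<\rho b_j<f_j\quad(1\le j<n).\tag{5}$$

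The equality follows from (3). Proceed downward. If $f_{j+1}>b_{j+1}$, then $\phi_j=\phi_{j+1}+\Delta_{j+1}$ gives $b_{j+1}<f_j<f_{j+1}$. For $j\ge1$, $u_j=0$ would give $\rho b_j=f_j>b_{j+1}$, contrary to the spacing. So $u_j>0$, and (3) puts $\rho b_j$ strictly between $b_{j+1}/\rho$ and $f_j$.

*All $M$ states are used.* As in Wilson (2014), we consider adding an extreme state. If $n<M-1$, add a copy of state $n$ that is entered after a success in $n$ or in the copy. The payoff is unchanged, so the new automaton is optimal. The copy has mass $\delta pX_n$, so its odds after a failure are $a_n$. It then moves to $n-1$ with probability $d_n>0$, which requires $a_n\le b_n$. But all inflows into $n$ in the original ladder have odds at least $b_n$, and one has odds $\rho a_n>b_n$. Hence $a_n>b_n$, a contradiction. Thus $n=M-1$.

For the next three steps, let $A_j,B_j,F_j$ be the logarithms to base $\rho$ of $a_j,b_j,f_j$. Define the slacks

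$$D_j=B_j+1-A_j\quad(j\le n),\qquad U_j=A_j+1-B_{j+1}\quad(j<n).$$

By (4) these are nonnegative, $D_j>0$ implies $d_j=1$, and $U_j>0$ implies $u_j=1$. By (5),

$$D_j+U_j=2+B_j-B_{j+1}>0.$$

Put $\kappa=\sqrt{q(1-q)}$ and $\operatorname{sh}t=\rho^{t/2}-\rho^{-t/2}$. For a positive pair $Y$, let $|Y|=\sqrt{Y^hY^l}$ and

$$Y\langle t\rangle=\rho^{-t/2}Y^l-\rho^{t/2}Y^h=|Y|\operatorname{sh}\big(\log_\rho(Y^l/Y^h)-t\big),\qquad Y[t]=Y\langle-t\rangle.$$

Both expressions are linear in $Y$. The first decreases in $t$ and the second increases. For example, $(p\Delta_j)\langle t\rangle=\kappa|\Delta_j|\operatorname{sh}(B_j-1-t)$ and $(pX_j)[t]=\kappa|X_j|\operatorname{sh}(t-A_j-1)$.

**Step 3. Transitions above the start.** Let $j\ge k$. Each stay in $\{j,\ldots,n\}$ begins in $j$ and ends with a failure in $j$. Its expected discount factor is $\phi_j/\phi_{j-1}$. The discounted exits from this set have odds $a_j/\rho$. The discounted entries, which include the start when $j=k$, therefore have log odds $A_j-1+F_j-F_{j-1}$.

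For $j>k$ these log odds equal $A_{j-1}+1$, and for $j=k$ they are at least $B_k$. Consequently

$$D_j+U_{j-1}=F_j-F_{j-1}\quad(j>k),\qquad U^*:=F_k-F_{k-1}-D_k\ge0.$$

Let $N=2(n-k)+1$, and list the probabilities and slacks from the top:

$$(P_1,\ldots,P_N)=(d_n,u_{n-1},d_{n-1},\ldots,u_k,d_k),\qquad(\sigma_1,\ldots,\sigma_{N+1})=(D_n,U_{n-1},\ldots,U_k,D_k,U^*).$$

Put $\omega_i=\sigma_i+\sigma_{i+1}$. When $i$ is the position of $d_j$, put $\psi_i=F_j-B_j-1$ and $\psi_{i+1}=F_{j-1}-B_j$. By (5) and the identities above,

$$\omega_i>0,\qquad\psi_1=0,\qquad\psi_{i+1}=\psi_i+1-\omega_i>0.$$

We claim that

$$P_i=\frac\varepsilon\kappa\cdot\frac{\operatorname{sh}(\psi_i+\omega_{i-1})}{\operatorname{sh}\omega_{i-1}}\cdot\frac{\operatorname{sh}(\psi_i+1-\omega_i)}{\operatorname{sh}\omega_i},\tag{6}$$

where the middle factor is $1$ for $i=1$.

For the position of $d_j$ with $j<n$, apply $\langle B_{j+1}-1\rangle$ to (3), and apply $\langle F_{j-1}\rangle$ to $\phi_{j-1}=\phi_j+\Delta_j$. This gives

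$$\kappa d_j|\Delta_j|\operatorname{sh}\omega_{i-1}=\varepsilon|\phi_j|\operatorname{sh}(\psi_i+\omega_{i-1}),\qquad|\phi_j|\operatorname{sh}\omega_i=|\Delta_j|\operatorname{sh}\psi_{i+1}.$$

For $j=n$ the first equation is replaced by $\kappa d_n|\Delta_n|=\varepsilon|\phi_n|$. For the position of $u_j$, apply $\langle B_j+1\rangle$ to (3), and apply $\langle F_{j+1}\rangle$ to $\phi_j=\phi_{j+1}+\Delta_{j+1}$. This gives

$$\kappa u_j|\Delta_{j+1}|\operatorname{sh}\omega_i=\varepsilon|\phi_j|\operatorname{sh}\psi_{i+1},\qquad|\phi_j|\operatorname{sh}\omega_{i-1}=|\Delta_{j+1}|\operatorname{sh}(\psi_i+\omega_{i-1}).$$

In each case (6) follows.

Now suppose $P_i<1$ with $1<i<N$. Then $\sigma_i=0$. Write $s=\omega_{i-1}=\sigma_{i-1}$, $t=\omega_i=\sigma_{i+1}$ and $\psi=\psi_i$. As $s,t>0$, we have $P_{i-1}=P_{i+1}=1$. Also $\omega_{i+1}\ge t$, and $\omega_{i-2}\ge s$ if $i\ge3$. The last two factors of (6) are nonincreasing in their respective $\omega$. Therefore

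$$1=P_{i-1}\le\frac\varepsilon\kappa\,\frac{\operatorname{sh}(\psi-1+2s)\operatorname{sh}\psi}{\operatorname{sh}^2s},\qquad1=P_{i+1}\le\frac\varepsilon\kappa\,\frac{\operatorname{sh}(\psi+1)\operatorname{sh}(\psi+2-2t)}{\operatorname{sh}^2t}.$$

For $i=2$ the first bound is an equality, because $\psi_1=0$. All the arguments are positive, and $\operatorname{sh}$ is log concave on $(0,\infty)$. Hence

$$\operatorname{sh}(\psi-1+2s)\operatorname{sh}(\psi+1)\le\operatorname{sh}^2(\psi+s),\qquad\operatorname{sh}\psi\,\operatorname{sh}(\psi+2-2t)\le\operatorname{sh}^2(\psi+1-t).$$

Multiplying the two bounds gives $1\le P_i^2$, a contradiction. So $u_j=1$ for $k\le j<n$, and $d_j=1$ for $k<j<n$.

**Step 4. Successes below the start.** For $1\le j\le k$, define the net downward flow

$$J_j=d_j(1-p)X_j-u_{j-1}pX_{j-1},$$

where the last term is absent for $j=1$. The balance equation for a state $j<k$ is $J_{j+1}=J_j+\varepsilon X_j$. So every $J_j$ is positive, and the odds of $J_{j+1}$ are at most $a_j$. It follows that $a_{j+1}/\rho<\rho a_j$, that is, $D_{j+1}+U_j>0$.

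Suppose $u_j<1$ for some $1\le j<k$. Then $U_j=0$, so $D_j,D_{j+1}>0$ and $d_j=d_{j+1}=1$. We have

$$\kappa u_j|\Delta_{j+1}|\operatorname{sh}D_j=\varepsilon\phi_j\langle B_j+1\rangle\ge\varepsilon\phi_{j+1}\langle B_j+1\rangle\ge\varepsilon\phi_{j+1}\langle A_{j+1}\rangle\ge\kappa|\Delta_{j+1}|\operatorname{sh}D_{j+1}.$$

The equality is (3) at $j$. The first two inequalities use $B_j+1\le B_{j+1}\le A_{j+1}$. The last is (3) at $j+1$, with $U_{j+1}\ge0$ if $j+1<n$. Similarly,

$$\kappa u_j|X_j|\operatorname{sh}D_{j+1}=J_{j+1}[A_{j+1}-1]\ge J_j[A_{j+1}-1]\ge J_j[B_j]\ge\kappa|X_j|\operatorname{sh}D_j.$$

Here the first two inequalities use $A_{j+1}-1\ge B_{j+1}-1=A_j\ge B_j$. The last uses $U_{j-1}\ge0$ if $j>1$.

Multiplying the two chains gives $u_j^2\ge1$, a contradiction. This proves (a). With $r_j=\Delta_j/\phi_j$, equation (3) now becomes (1).

**Step 5. Failures at and below the start.** For $1\le j<n$, put $e_j=B_{j+1}-B_j-1\ge0$ and $g_j=A_{j+1}-A_j-1$. Then $D_{j+1}-D_j=e_j-g_j$.

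Subtracting consecutive equations (3) gives, for $2\le j\le n$,

$$(1+\varepsilon)\Delta_j=d_{j-1}(1-p)\Delta_{j-1}+p\Delta_{j+1}+(1-d_j)(1-p)\Delta_j.$$

Applying $\langle B_j\rangle$ yields

$$d_{j-1}|\Delta_{j-1}|\operatorname{sh}e_{j-1}=|\Delta_{j+1}|\operatorname{sh}e_j+(1-d_j)|\Delta_j|\operatorname{sh}1,\tag{7}$$

where the first term on the right is absent for $j=n$. By (3), $d_{j-1}|\Delta_{j-1}|>|\Delta_j|>|\Delta_{j+1}|$.

If $j<k$ and $d_j=1$, the balance equation is

$$(1+\varepsilon)X_j=pX_{j-1}+d_{j+1}(1-p)X_{j+1},$$

without the term $pX_{j-1}$ for $j=1$. Applying $[A_j]$ gives $g_1=0$ if $j=1$. If $j>1$ it gives $d_{j+1}|X_{j+1}|\operatorname{sh}g_j=|X_{j-1}|\operatorname{sh}g_{j-1}$. Positivity of the net flows implies $d_{j+1}|X_{j+1}|>|X_j|>|X_{j-1}|$, so in that case

$$g_j\le\max\{g_{j-1},0\}.\tag{8}$$

Suppose $\{j\le k:d_j<1\}$ is not an initial segment of $\{1,\ldots,k\}$. Then there are $i\le j<k$ with $d_i=\cdots=d_j=1>d_{j+1}$, and with either $i=1$ or $d_{i-1}<1$.

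Equation (7) at $j+1$ gives $e_j>0$. Applied downward, it gives $e_j>e_{j-1}>\cdots>e_{\max\{i-1,1\}}>0$. If $i=1$, then $g_1=0<e_1$. If $i>1$, then $D_{i-1}=0\le D_i$, so $g_{i-1}\le e_{i-1}$. In both cases, induction with (8) gives $g_t<e_t$ for $i\le t\le j$.

Hence $D_{j+1}>D_i\ge0$, which contradicts $d_{j+1}<1$. Together with Step 3, this proves (b).

**Step 6. The thresholds.** It remains to identify the responsive priors. For the ladder above, (3) can be written for $j<n$ as

$$d_j(1-p)\Delta_j=(\varepsilon+p)\Delta_{j+1}+\varepsilon\phi_{j+1}.\tag{9}$$

Since $f_{j+1}>b_{j+1}/\lambda$, this gives $b_{j+1}<\rho\lambda b_j$. Also $b_1<f_0=1$, and $L_k(x)>0$. Every responsive $x$ therefore satisfies

$$x<f_k\le f_n=\rho b_n<\rho(\rho\lambda)^{n-1}=\overline x_M.\tag{10}$$

As $\overline x_M>1$, this proves (iii). Conversely, take $k=n=M-1$ and all $d_j=d$ in (1). As $d\to0$, we get $\phi_n^l/\phi_n^h\to\overline x_M$. So always experimenting is suboptimal for every $x<\overline x_M$.

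For the lower threshold, consider (1) with $d_n=d$ and all other $d_j=1$. Its discounted share of experiments from state $1$ is

$$E_n(d):=1-\phi_1=\frac{\varepsilon\,(p-z_n+dz_n)}{p\,\big(\varepsilon+d(1-p-z_n)\big)}.\tag{11}$$

This follows by induction, since (1) gives

$$E_1=\frac{\varepsilon}{\varepsilon+d(1-p)},\qquad E_{n+1}=\frac{\varepsilon+pE_n}{1-p+\varepsilon+pE_n}.$$

Take $n=M-1$, and put $\alpha_h=q-z$ and $\alpha_l=1-q-z$. The sequence $z_j$ stays below the smaller root of $(q-\zeta)(1-q-\zeta)=\varepsilon\zeta$. Thus $\alpha_h>\alpha_l>0$ and $\alpha_h\alpha_l>\varepsilon z$. The ladder started in $1$ breaks even at the odds

$$R(d)=\frac{E_n^l(d)}{E_n^h(d)}=\rho\,\frac{\alpha_l\xi+\alpha_l^2+\varepsilon z}{\alpha_h\xi+\alpha_h^2+\varepsilon z},\qquad\text{where }\xi=\frac\varepsilon d+dz.$$

The derivative in $\xi$ has the sign of $(\alpha_h-\alpha_l)(\alpha_h\alpha_l-\varepsilon z)$, which is positive. So $R$ is minimized at $d=1$ if $z\le\varepsilon$, and at $d=\sqrt{\varepsilon/z}$ otherwise. Its minimum is $\underline x_M$. Hence never experimenting is suboptimal for $x>\underline x_M$. Moreover $\underline x_M\le R(1)<1$, and $\underline x_M\ge1-\delta$ because $E_n^l\ge1-\delta$ and $E_n^h\le1$.

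Let $x_0$ be the infimum of the odds at which $V_M>0$. Then $V_M>0$ exactly for $x>x_0$. We have $x_0\ge1-\delta$, because a responsive $x$ is at least $b_1=(1-\phi_1^l)/(1-\phi_1^h)$.

Suppose $x_0<\underline x_M$, and choose $x$ with $x_0<x<\min\{\underline x_M,\rho x_0\}$. This $x$ is responsive. Its ladder has $b_1\ge x_0$, since starting in state $1$ is profitable at all odds above $b_1$. Thus $b_2\ge\rho x_0>x$, so $k=1$. By (b), only $d_1$ and $d_n$ can be below $1$.

If $n=1$, then $b_1=R(d_n)$. If $n\ge2$, write $r_1=\gamma/d_1$, where the pair $\gamma$ does not depend on $d_1$. Then

$$b_1=\frac{\gamma^l(d_1+\gamma^h)}{\gamma^h(d_1+\gamma^l)}.$$

Since $b_1<1$, we have $\gamma^h>\gamma^l$. The expression therefore decreases in $d_1$, and $b_1\ge R(d_n)$. In either case $x\ge b_1\ge\underline x_M$, a contradiction. So $x_0=\underline x_M$, which proves (i) and completes (ii).

Finally we verify (2). By (11),

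$$E_n'(d)=-\frac{\varepsilon(\alpha_h\alpha_l-\varepsilon z)}{p\,\big(\varepsilon+d(1-p-z)\big)^2}.$$

The derivative of $1-\phi_k$ equals this expression divided by the discounted probability of first reaching $k$ from $1$. Every such path has $k-1$ more successes than failures, so that probability is $\rho^{k-1}$ times as large under $h$ as under $l$. The first order condition for $d_n$ is therefore (2). *Q.E.D.*

### A.2. Proof of Proposition 3.1

PROOF. Starting in a safe state yields at most $\delta V_M$. So the safe arm is an optimal first arm exactly when the odds are at most $\underline x_M$. The risky arm is an optimal first arm exactly when they are at least $\underline x_M$. At equality this is shown by the break even ladder of Step 6. At lower odds a risky start must lose, since otherwise it would be strictly profitable at $\underline x_M$.

(i) All $d_j$ are positive, so the ladder is absorbed in $0$ with probability one under both types. The odds at $(0,c)$ are then $x>\underline x_M$, yet the safe arm is played.

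(ii) Write $N_j=1-\phi_j$. In the periodic version $N_0=vN_1/(\varepsilon+v)$. Hence

$$d_1(1+v/\varepsilon)(N_1-N_0)=d_1N_1.$$

The equations for $N_1,\ldots,N_n$ are thus those of the ladder, and the payoff is unchanged.

The periodic version is an irreducible chain, so beliefs are computed from its stationary distributions $\pi^h,\pi^l$. These satisfy

$$\frac{\pi_1}{\pi_0}=\frac w{1-p},\qquad\frac{\pi_{j+1}}{\pi_j}=\frac p{d_{j+1}(1-p)}\quad(1\le j<n).$$

So $\pi_0=1/(1+wQ)$. The odds are $y(v)$ at $(0,c)$, and $y(v)\rho^{2j-1\pm1}$ at $(j,\pm)$.

The risky arm may follow $(0,c)$, and the safe arm may follow $(1,-)$. Both points have odds $y(v)$, so time consistency requires $y(v)=\underline x_M$. Given this equality, either arm is optimal at those two points. Every other decision point has higher odds and is followed by the risky arm. The equality is therefore also sufficient.

(iii) Let $x$ rise to $\overline x_M$. By (10) and the inequalities leading to it, $b_1\to1$ and $b_{j+1}/b_j\to\rho\lambda$ for $j<n$. Using $f_j\ge\rho b_j$ in $\phi_0=\phi_1+\Delta_1$ and in (9), we obtain

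$$\frac1{b_1}\ge\frac{r_1^h+\rho}{r_1^h+1},\qquad\frac{\rho\lambda b_j}{b_{j+1}}\ge\frac{(\varepsilon+q)r_{j+1}^h+\varepsilon\rho\lambda}{(\varepsilon+q)r_{j+1}^h+\varepsilon}.$$

The left sides tend to $1$, so $r_j^h\to\infty$ for $1\le j\le n$. By (1), every $d_j$ tends to $0$.

Thus $v=1$ is eventually feasible, and the corresponding $w$ tends to infinity. The last term of $Q$ dominates, so $Q^h/Q^l\to\rho^{2n-1}$. As $Q^l\ge1$, it follows that

$$y(1)\to\overline x_M\,\rho^{1-2n}=(\lambda/\rho)^{M-2}<\underline x_M.$$

For fixed $x$, $y(v)$ is continuous and tends to $x>\underline x_M$ as $v\to0$. So for $x$ near $\overline x_M$, some $v\in(0,1)$ satisfies $y(v)=\underline x_M$. *Q.E.D.*

### A.3. Proof of Proposition 4.1

PROOF. (i) Suppose $V_{M-1}=V_M$. Lemma A.2, applied with $M-1$ states, gives a ladder with fewer than $M$ states that is optimal among $M$-state automata. Since $x$ is responsive, this contradicts Step 2.

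(ii) The first inequality is immediate. The lines of a recording rule satisfy

$$L_i=\beta_iT(L^+,L^-)+(1-\beta_i)SL^c,$$

where $\beta_i$ is the probability of experimenting in state $i$. Comparison holds as before.

Let $G=\max_iL_i$. Then $G\le\max\{TG,SG\}$, so $G\le TG$ wherever $G>1-y$. Each $L_i-(1-y)$ is either identically zero, or increasing and negative at $0$. Hence $G^+=\max\{G,1-y\}$ is either $1-y$ or an admissible function with at most $M$ kinks. Lemma A.2 with $M+1$ states gives $W_M\le V_{M+1}$.

(iii) Among the recording rules that maximize $G(x)$, choose one that maximizes $\int_0^\infty e^{-y}G(y)\,dy$. If $G^+$ has no kinks, never experimenting is optimal. If it has between $1$ and $M-1$ kinks, Lemma A.2 gives the result with $\beta=0$.

Otherwise all $M$ lines appear in $G^+$ above $1-y$. The first kink $b_1$ of $G$ then has $G(b_1)>1-b_1$, so $G\le TG$ on $[b_1,\infty)$. Let $\hat G$ be given by Lemma A.1, with pieces $K_0,\ldots,K_\nu$. For $j\ge1$, construct $K_j^*$ as in Lemma A.2. On $[0,b_1]$, the spacing gives

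$$K_0\le\max\{T\hat G,S\hat G\}=\max\{T(K_0,K_0),\,T(K_1,K_0),\,SK_0\}.$$

By separation, there are $\beta,u_0\in[0,1]$ such that on this interval

$$K_0^*=\beta\,T\big(u_0K_1+(1-u_0)K_0,\ K_0\big)+(1-\beta)SK_0\ \ge\ K_0.$$

Then $G^*=\max_{j\ge0}K_j^*\ge\hat G$, and each $K_j^*$ is at most $\max\{TG^*,SG^*\}$ on $[0,\infty)$. Separation and comparison give a recording rule with at most $M$ states, the maximum of whose lines is at least $G^*$. Our choice of $G$ forces $G=\hat G=G^*$, so $K_j^*=K_j$ for all $j$. These are the value equations of a ladder whose state $0$ experiments with probability $\beta$ and climbs after a success with probability $u_0$. With a suitable start, it attains $W_M$.

Finally, vary $\beta$ while holding $\beta u_0$ fixed. The law of the memory states is unchanged, so the payoff is affine in $\beta$, and an endpoint is optimal. At the lower endpoint we may take $u_0=1$. At the upper endpoint $\beta=1$, so every state experiments and $u_0$ can be set to $1$ without loss. *Q.E.D.*
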